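# A Scalar Proof of the Random Feature Bound for Kernel Matrix Spectral Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of a theorem of Cao, Shafaei, Yang and Lan, which says the spectral norm of an n-by-n kernel matrix is close to the squared spectral norm of its n-by-q random feature matrix. Our key observation is that, by convexity of $\cosh\sqrt{u}$, an exponential moment of the error norm is at most the *average* of the corresponding moments of the error entries. It therefore suffices to study one entry, which is a sum of independent bounded numbers.**

**The proof is self-contained and needs no matrix or vector concentration inequality, martingale or union bound. It shows that an error above $\varepsilon$ has probability at most $2\exp(-\varepsilon^2q/(8n^2))$. This implies the original theorem with its explicit constants and removes its leading factor n.**

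***Index Terms*—random feature, kernel matrix, spectral norm, Jensen's inequality**

## I. Introduction

Random features [1] replace a kernel matrix $K\in\mathbb{R}^{n\times n}$ by a product $ZZ^T$, where $Z\in\mathbb{R}^{n\times q}$ has few columns. Cao, Shafaei, Yang and Lan [2] use them to estimate $\|K\|$ without forming $K$. Their main result [2, Theorem II.3] states that, for a bounded shift-invariant kernel and every $\varepsilon>0$,

$$\Pr\left\{\big|\,\|K\|-\|Z\|^2\big|>\varepsilon\right\}\le 2n\exp\left(-\frac{\varepsilon^2q}{c_1n^2+c_2n\varepsilon}\right). \tag{1}$$

Their proof gives $c_1=2(c_*^2+4)$ and $c_2=2(c_*+2)/3$, where $c_*$ bounds the kernel.

This paper asks how little is needed to prove (1), constants included.

The proof in [2], like the earlier analyses [3], [4], [5], rests on the matrix Bernstein inequality. A second approach treats the error as a vector and applies a martingale inequality [6], [7], [8]. The most elementary existing approach applies Hoeffding's inequality to every entry and takes a union bound, e.g., [9]. It pays a factor $n^2$ and falls short of (1).

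This paper averages over the entries instead of controlling all of them at once. First, we prove a stronger form of (1) from two lemmas, each with a proof of a few lines. Second, we derive a relative error bound and show that the exponent is optimal up to a constant. Finally, we compare the argument with the existing ones.

The ingredients are classical. Lemma II.1 is due to Hoeffding [10], who also used Jensen's inequality to average exponential moments of dependent variables [10, Section 5]. The hyperbolic cosine of a norm is the test function used by Pinelis [8], and a bound without the factor $n$ can already be derived from [8] or by the method of [7]. Our contribution is the shorter proof, which we have not seen in the random feature literature.

TABLE I. Notations for Matrix $M$

| Symbol | Meaning |
|---|---|
| $M(i,j)$ | the $(i,j)$ entry |
| $\lVert M\rVert$ | spectral norm |
| $\lVert M\rVert_F$ | Frobenius norm, $(\sum_{i,j}M(i,j)^2)^{1/2}$ |

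## II. Spectral Norm Approximation based on Entrywise Averaging

We work in the setting of [2], with the notations of Table I. Fix $x_1,\ldots,x_n\in\mathbb{R}^p$ and let $K(i,j)=k(x_i,x_j)$. The shift-invariant kernel $k$ determines a distribution $\mu$ on $\mathbb{R}^p$ through

$$k(x,y)=\mathbb{E}_{w\sim\mu}\cos\big(w^T(x-y)\big). \tag{2}$$

Draw $w_1,\ldots,w_q$ from $\mu$ and $b_1,\ldots,b_q$ uniformly from $[0,2\pi]$, all independently, and set

$$Z(i,\ell)=\sqrt{2/q}\,\cos(w_\ell^Tx_i+b_\ell). \tag{3}$$

Then the $(i,j)$ entry of $qZZ^T$ is a sum of $q$ independent copies of

$$\begin{aligned}X_{ij}&=2\cos(w^Tx_i+b)\cos(w^Tx_j+b)\\&=\cos\big(w^T(x_i-x_j)\big)+\cos\big(w^T(x_i+x_j)+2b\big).\end{aligned} \tag{4}$$

The last cosine averages to zero over $b$, so

$$|X_{ij}|\le 2\quad\text{and}\quad \mathbb{E}X_{ij}=K(i,j). \tag{5}$$

Note that (2) includes the usual normalization $k(x,x)=1$. This is no extra assumption, since the unbiasedness identity [2, Eq. (7)] also forces it. A kernel with $k(x,x)=\kappa>0$ is handled by applying the result to $k/\kappa$.

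We need two tools. The first is standard, and we include its textbook proof [11, Lemma 2.2] so that no work is left to a citation.

**Lemma II.1** (Hoeffding's Lemma)**.** *If a real random variable $X$ satisfies $|X|\le c$, then $\mathbb{E}e^{t(X-\mathbb{E}X)}\le e^{c^2t^2/2}$ for all $t\in\mathbb{R}$.*

*Proof.* Since $X$ is bounded, $\psi(t)=\ln\mathbb{E}e^{tX}$ is smooth, with $\psi(0)=0$, $\psi'(0)=\mathbb{E}X$ and

$$\psi''(t)=\frac{\mathbb{E}[X^2e^{tX}]}{\mathbb{E}[e^{tX}]}-\psi'(t)^2\le c^2.$$

Taylor's theorem gives $\psi(t)\le t\,\mathbb{E}X+c^2t^2/2$. □

The second tool is deterministic, and it takes the place of matrix concentration.

**Lemma II.2** (Entrywise Averaging)**.** *Every $M\in\mathbb{R}^{n\times n}$ satisfies*

$$\cosh\frac{\|M\|}{n}\le\frac1{n^2}\sum_{i,j}\cosh M(i,j). \tag{6}$$

*Proof.* The function $f(u)=\cosh\sqrt u=\sum_{m\ge0}u^m/(2m)!$ has positive coefficients, so it is increasing and convex on $[0,\infty)$. By $\|M\|\le\|M\|_F$ and Jensen's inequality,

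$$f\Big(\frac{\|M\|^2}{n^2}\Big)\le f\Big(\frac1{n^2}\sum_{i,j}M(i,j)^2\Big)\le\frac1{n^2}\sum_{i,j}f\big(M(i,j)^2\big).$$

This is (6). □

### A. Main Result

The two lemmas give the following strengthening of (1).

**Theorem II.3.** *For all $n,q\ge1$ and $\varepsilon>0$,*

$$\Pr\left\{\big|\,\|K\|-\|Z\|^2\big|>\varepsilon\right\}\le\Pr\left\{\|ZZ^T-K\|>\varepsilon\right\}\le2\exp\left(-\frac{\varepsilon^2q}{8n^2}\right). \tag{7}$$

*In particular, (1) holds with the constants of [2].*

*Proof.* The first inequality follows from $\|Z\|^2=\|ZZ^T\|$ and the triangle inequality.

Let $D=q(ZZ^T-K)$ and $t>0$. By (5), $D(i,j)$ is a sum of $q$ independent copies of $X_{ij}-\mathbb{E}X_{ij}$, so Lemma II.1 with $c=2$ gives $\mathbb{E}e^{\pm tD(i,j)}\le e^{2qt^2}$. Lemma II.2 with $M=tD$ then gives

$$\mathbb{E}\cosh\frac{t\|D\|}{n}\le\frac1{n^2}\sum_{i,j}\mathbb{E}\cosh\big(tD(i,j)\big)\le e^{2qt^2}. \tag{8}$$

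By Markov's inequality and $\cosh s\ge e^s/2$,

$$\Pr\{\|D\|>q\varepsilon\}\le2\exp\left(2qt^2-\frac{tq\varepsilon}{n}\right). \tag{9}$$

Choosing $t=\varepsilon/(4n)$ yields (7). Finally, (7) implies (1) because $2\le2n$, $c_1\ge8$ and $c_2>0$. □

Different entries of $D$ are dependent, but this does not matter, since (8) combines them only by linearity of expectation.

### B. Implications of the Main Result

The proof of (1) is now complete. We record two consequences. The first removes the logarithmic dependence on $n$ from the relative error implied by [2, Corollary II.4].

**Corollary II.4.** *Suppose $\|K\|\ge\gamma n$ with $\gamma>0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\frac{\big|\,\|K\|-\|Z\|^2\big|}{\|K\|}\le\frac1\gamma\sqrt{\frac{8\ln(2/\delta)}{q}}. \tag{10}$$

*Proof.* Take $\varepsilon=n\sqrt{8\ln(2/\delta)/q}$ in (7) and divide the error by $\|K\|$. □

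Next, any improvement of the moment bound for the entries passes unchanged through (8). This locates the best constant within a factor of three.

**Corollary II.5.** *In (7), the constant $8$ can be replaced by $3$, but not by any positive constant below $1$.*

*Proof.* Given $w$, the last cosine in (4) is distributed as $\cos U$ with $U$ uniform on $[0,2\pi]$. Its odd moments vanish and $\mathbb{E}\cos^{2m}U=\binom{2m}{m}4^{-m}$, so

$$\mathbb{E}e^{t\cos U}=\sum_{m\ge0}\frac{(t^2/4)^m}{(m!)^2}\le e^{t^2/4}. \tag{11}$$

Averaging over $b$ first, and then applying Lemma II.1 with $c=1$ to $\cos(w^T(x_i-x_j))$, gives $\mathbb{E}e^{t(X_{ij}-\mathbb{E}X_{ij})}\le e^{3t^2/4}$ for all real $t$. Thus $2qt^2$ can be replaced by $3qt^2/4$ in (8) and (9). Choosing $t=2\varepsilon/(3n)$ proves the first claim.

For the second claim, take $x_1=\cdots=x_n$. Then $\|K\|=n$ and all rows of $Z$ are equal, so

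$$\|Z\|^2-\|K\|=\frac nq\sum_{\ell=1}^q\cos(2w_\ell^Tx_1+2b_\ell). \tag{12}$$

The summands are i.i.d. with mean $0$ and variance $1/2$. Fix $s>0$, put $\varepsilon=sn/\sqrt q$ and let $q\to\infty$. By the central limit theorem, (7) with a constant $C$ in place of $8$ would imply $\Pr\{|G|>s\}\le2e^{-s^2/C}$ for $G\sim N(0,1/2)$. The left side is $e^{-(1+o(1))s^2}$ as $s\to\infty$, so $C\ge1$. □

## III. Comparison with Existing Proofs

Written out in full, each approach below bounds an exponential moment and then applies Markov's inequality. They differ in the work needed to pass from scalars to matrices, which Table II summarizes.

TABLE II. Work Needed to Pass from Scalars to Matrices

| Approach | Work needed | Leading factor |
|---|---|---|
| Matrix Bernstein [2], [4], [5] | matrix exponentials, a trace inequality, a matrix variance bound | $2n$ |
| Bounded differences [6], [7] | a Doob martingale, a sensitivity bound, a separate bound on the mean | constant |
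| Vector Hoeffding [8] | a smoothness estimate for the norm, a supermartingale, a norm bound on the summands | $2$ |
| Entrywise maximum [9] | a union bound, and further steps to reach (1) | $2n^2$ |
| This paper | one use of Jensen's inequality | $2$ |

*Matrix concentration.* The proof in [2] bounds the norms and the matrix variance of the summands and invokes the matrix Bernstein inequality. The same method appears in [5, Lemma 3.1]. The standard proof of that inequality uses Lieb's concavity theorem [4]. Our proof needs neither the inequality nor the estimates that feed it.

*Vector concentration.* The works [6], [7] apply McDiarmid's inequality to integral norms of the kernel error, and their method adapts to $\|ZZ^T-K\|_F$. One can also apply Pinelis's inequality [8, Theorem 3.5] in the Frobenius norm; see [12] for a recent derivation of it. These arguments are short only when the concentration inequality is taken as given, and that inequality contains the main difficulty. Our proof uses independence only to factor the expectation of a product of numbers.

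*Entrywise maximum.* This is the closest approach; see [9, Theorem A.4 and Corollary A.6] for a version covering a related class of kernels. It uses the same scalar estimate as ours. Together with $\|M\|\le n\max_{i,j}|M(i,j)|$ and a union bound, it gives the failure probability

$$2n^2\exp\left(-\frac{\varepsilon^2q}{8n^2}\right). \tag{13}$$

This does not imply (1) with the constants of [2]. For example, take $c_*=1$, $\varepsilon=n$ and $q=\lfloor16\ln n\rfloor$. Then (13) exceeds $1$, while the bound in (1) is $O(n^{-1/3})$ and the bound in (7) is $O(n^{-2})$.

Since a probability is at most its square root, a second step turns (13) into a bound of the form (1), but only with $c_1=16$. Reaching the constants of [2] this way takes a third step, such as the sharper scalar estimate in Corollary II.5. Lemma II.2 replaces all three steps and gives a stronger conclusion.

## IV. Conclusion and Future Work

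This paper proves the spectral norm guarantee of [2] by bounding an exponential moment of one entry and averaging over the entries. The argument retains the original constants and removes the leading factor $n$. Since it uses only (5) and the independence of the features, it applies to any bounded, unbiased random feature map with i.i.d. features, after adjusting $c$ in Lemma II.1.

Like (1), our bound does not improve when $\|K\|$ is much smaller than $n$. In that regime, a finer use of the matrix Bernstein inequality gives an error that scales with $\sqrt{n\|K\|}$ instead of $n$, up to logarithmic factors and a lower-order term [4, Section 6.5]. It would be interesting to find an equally short proof of that refinement.
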